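\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\LD}{L^{\mathrm{D}h}}
\newcommand{\dd}{\mathrm{d}}

\title{Desynchronization by arbitrarily slow plasticity: a moment criterion for networks with heterogeneous adaptation rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slow adaptation is usually treated as a small correction to a network with frozen weights. We show that this can fail when the synchronous motion is chaotic or randomly driven, and we locate the threshold. We study the linear stability of synchrony for nodes of any finite dimension, with a separate plasticity rule on each link. We assume that the synchronous motion mixes exponentially, that the frozen network has a diagonalizable Laplacian and is stable in some positive moment, and that a non-cancellation condition holds. Synchrony then survives all sufficiently weak and slow versions of the rule if the \emph{first-moment} Lyapunov exponent of the frozen network is negative, and it does not if this exponent is positive. If the moment exponent of order $1/2$ is positive, the rule destabilizes synchrony at every nonzero strength and with either sign, for a set of adaptation rates of positive upper logarithmic density at zero. When a single Laplacian eigenvalue is critical and the rule acts on it, we verify the non-cancellation condition for one-dimensional nodes with sign-definite feedback, and for arbitrary nodes with a weak random modulation of the synapses. We apply the criterion to randomly driven rings with distance-dependent plasticity and to expanding circle maps, where topological entropy replaces the Lyapunov exponent in the synchronization threshold.

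\medskip\noindent\textbf{Keywords:} adaptive networks, synaptic plasticity, synchronization, master stability approach, moment Lyapunov exponent, distance-dependent plasticity
\end{abstract}

\section{Introduction}

Lasers, neurons and many other coupled units can follow a common trajectory even when this trajectory is irregular~\cite{PRK}. For fixed couplings, the stability of such a state is decided by the master stability function of Pecora and Carroll~\cite{PC}, which assigns a Lyapunov exponent to each eigenvalue of the network Laplacian. A negative exponent does not exclude rare transient amplifications of a perturbation. These bursts cause bubbling~\cite{ABS} and have power-law statistics~\cite{PG,Kes}, which are described by moment Lyapunov exponents~\cite{Arn}.

In adaptive networks the weights evolve as well, often much more slowly than the nodes~\cite{Rev}. A master stability function for a common adaptation rule was derived in~\cite{BVSY} and extended to higher-order interactions in~\cite{Anw}. Stability conditions for steady states of heterogeneous adaptive networks are given in~\cite{Kas}. Bubbling under a particular adaptive scheme was studied numerically in~\cite{Sor}. Motivated by the dependence of synaptic plasticity on location~\cite{Let}, Berner and Yanchuk~\cite{BY} allowed a different rule on every link. For uniformly rotating phase oscillators, they reduced the problem to two Laplacians and expanded it to first order in the adaptation rate $\epsilon$. They named more realistic node dynamics as a next step. This raises a basic question. If an irregularly moving network synchronizes with frozen weights, does it still synchronize when the weights are slightly and slowly plastic?

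We show that the Pecora--Carroll exponent does not decide this question. Let $\Lambda_p$ be the transverse moment exponent of order $p$ of the frozen network, and let $p_*>0$ be the order at which it changes sign. We assume exponential mixing, a diagonalizable frozen Laplacian and, for the instability statements, a non-cancellation condition (V). Theorem~\ref{thm:main} then distinguishes three regimes of linear stability.
\begin{itemize}
\item If $\Lambda_1<0$, weak and slow plasticity preserves synchrony.
\item If $\Lambda_1>0$, there are arbitrarily weak and slow versions of the rule that destabilize it.
\item If $\Lambda_{1/2}>0$, the rule destabilizes it at every nonzero strength, whether Hebbian or anti-Hebbian, for a set of rates $\epsilon$ of upper logarithmic density at least $1-2p_*$.
\end{itemize}
The growth rate reaches $\epsilon^{p_*+o(1)}\gg\epsilon$, so no first-order expansion can detect the instability. The two Laplacians need not commute. Heuristically, bursts of size $1/\epsilon$ occur at rate $\epsilon^{p_*}$, and each changes the perturbation of the weights by a factor of order one. For $p_*<1$ they outpace the relaxation of the weights.

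The closest mathematical precedent is the fractional power law predicted by Derrida and Hilhorst~\cite{DH} for independent positive $2\times2$ matrices and proved by Genovese, Giacomin and Greenblatt~\cite{GGG}. Havret~\cite{Hav} obtained the regular part of the expansion, also for larger nonnegative matrices, and white-noise versions are exactly solvable~\cite{BCGL,CGG}. These works give finer asymptotics than ours, but they rely on independence, and on positivity or explicit solvability. A network with Hebbian and anti-Hebbian links has no positivity, and a burst may cancel all earlier growth. Our main technical step controls such cancellations in any dimension, without independence, invariant cones or irreducibility. It borrows subharmonicity from Herman~\cite{Her}, and the avalanche principle and mean oscillation estimates from Goldstein, Schlag and Bourgain~\cite{GS,BGS}. We apply these tools in the complexified adaptation rate. The values $1/2$ and $1-2p_*$ come from Beurling's estimate~\cite{Beu}, as in minimum modulus theorems for entire functions~\cite{Bar}.

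Section~\ref{sec:model} describes the model. Section~\ref{sec:msf} develops the moment criterion. In Section~\ref{sec:V} we give sufficient conditions for (V). We then treat rings with distance-dependent plasticity in Section~\ref{sec:ring} and chaotic circle maps in Section~\ref{sec:maps}. Section~\ref{sec:concl} discusses the results and their limits.

\section{Model}\label{sec:model}

We consider $N\ge2$ identical nodes with states $x_i$ in $\mathbb{R}^d$ or a $d$-dimensional torus:
\begin{align}
\dot x_i&=f(x_i,y)+\sum_{j=1}^Na_{ij}\kappa_{ij}\,g(x_i,x_j,y),\label{eq:x}\\
\dot\kappa_{ij}&=-\epsilon\Big(\kappa_{ij}+h^\theta_{ij}\big(u(y)(x_i-x_j)\big)\Big).\label{eq:k}
\end{align}
Here $a_{ij}$ is the connectivity, $\kappa_{ij}$ are the adaptive weights, and $y(t)$ is an optional input common to all nodes. The row vector $u$ selects the observable that the synapses sense. All functions are smooth. Each link has its own rule $h_{ij}$, and
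\[
h^\theta_{ij}=h_{ij}(0)+\theta\,\big(h_{ij}-h_{ij}(0)\big).
\]
We call $\theta\in\mathbb{R}$ the \emph{strength} of the rule. The value $\theta=1$ gives the rule itself, and $\theta=-1$ exchanges Hebbian and anti-Hebbian links. The model of~\cite{BY} has $d=1$, $u=\theta=1$, constant $f$ and $g=g(x_i-x_j)$.

As in~\cite{BY}, we require that $w=\sum_ja_{ij}h_{ij}(0)$ does not depend on $i$. The system then has the \emph{synchronous state}
\[
x_i=s(t),\qquad \kappa_{ij}=-h_{ij}(0),\qquad \dot s=f(s,y)-w\,g(s,s,y),
\]
for all $\epsilon$ and $\theta$. The \emph{frozen network} is~\eqref{eq:x} with these constant weights. We write $L^h$ and $\LD$ for the matrices with zero row sums and off-diagonal entries $a_{ij}h_{ij}(0)$ and $a_{ij}h_{ij}'(0)$, respectively.

\section{Master stability approach}\label{sec:msf}

In this section we introduce the moment exponents of the frozen network and show how they govern the stability of the adaptive network.

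\subsection{Variational equation and moment exponents}

We follow the reduction in~\cite{BVSY,BY}. Put $\xi_i=\delta x_i$ and $\chi_i=\sum_ja_{ij}\delta\kappa_{ij}$. Along the synchronous state, define
\[
J=\mathrm{D}_1f-w(\mathrm{D}_1g+\mathrm{D}_2g),\qquad H=-\mathrm{D}_2g,\qquad b=g(s,s,y).
\]
Linearization of~\eqref{eq:x}--\eqref{eq:k} gives
\begin{equation}\label{eq:var}
\dot\xi=\mathcal{A}\xi+\mathcal{B}\chi,\qquad \dot\chi=\epsilon(\theta\,\mathcal{C}\xi-\chi),
\end{equation}
with $\mathcal{A}=\mathbb{I}\otimes J+L^h\otimes H$, $\mathcal{B}=\mathbb{I}\otimes b$ and $\mathcal{C}=\LD\otimes u$. The remaining weight perturbations contribute only the exponent $-\epsilon$. Perturbations that are equal at all nodes form an invariant subspace, and we pass to the quotient by it. From now on $L^h$ and $\LD$ act on $\mathbb{R}^N/\mathbb{R}(1,\dots,1)$, which has dimension $m=N-1$. Let $\lambda(\epsilon,\theta)$ be the largest Lyapunov exponent of~\eqref{eq:var} on the quotient. Synchrony is linearly stable if $\lambda<0$ and unstable if $\lambda>0$.

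Our first standing assumption concerns the synchronous motion. The norm of a functional of a path is the sum of its supremum and its Lipschitz constant for the uniform distance.
\begin{itemize}
\item[(A1)] The process $(J,H,b,u)(t)$ is bounded and stationary under integer time shifts. There are $C,c>0$ such that, for integers $k\ge n\ge1$, any functionals $\psi_1,\psi_2$ of its paths on $[0,n)$ and $[k,k+n)$ satisfy
$|\operatorname{Cov}(\psi_1,\psi_2)|\le C\|\psi_1\|\|\psi_2\|e^{Cn-ck}$.
\end{itemize}
This holds if the bounded paths on different unit intervals are independent and identically distributed. It also holds if $(s,y)$ follows a smooth flow on a compact invariant set with exponential decay of correlations for Lipschitz observables, because a path of length $n$ depends on its initial point with Lipschitz constant $e^{Cn}$. The classical Lorenz attractor is an example~\cite{AM}.

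We use (A1) in the following form. If $\psi_1,\dots,\psi_k$ are the translates of one functional of norm at most $e^{Kn}$ to consecutive blocks of length $n$, then
\begin{equation}\label{eq:mix}
\Var(\psi_1+\dots+\psi_k)\le C_K\,k\,\big(\Var\psi_1+e^{-Kn}\big).
\end{equation}
To see this, apply (A1) to pairs of blocks whose indices differ by more than a large constant, and the Cauchy--Schwarz inequality to the other pairs.

For $\mu\in\mathbb{C}$, let $\Phi_\mu(t,t')$ be the propagator of $\dot\xi=(J+\mu H)\xi$. We define the \emph{moment master stability function}
\begin{equation}\label{eq:Lp}
\Lambda_p(\mu)=\limsup_{n\to\infty}\frac1{pn}\log\E\|\Phi_\mu(n,0)\|^p,\qquad p>0,
\end{equation}
and put $\Lambda_p=\max_k\Lambda_p(\mu_k)$, where $\mu_1,\dots,\mu_m$ are the eigenvalues of $L^h$. The second standing assumption concerns the frozen network.
\begin{itemize}
\item[(A2)] The matrix $L^h$ is diagonalizable, and $\Lambda_p<0$ for some $p>0$.
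\end{itemize}
By Jensen's inequality, the frozen network is then stable in the sense of Pecora and Carroll. The function $p\Lambda_p$ is convex and vanishes at $p=0$. Hence there is $p_*\in(0,\infty]$ with $\Lambda_p<0$ for $p<p_*$ and $\Lambda_p>0$ for $p>p_*$. For $p<p_*$, the propagator $\Phi$ of $\dot\xi=\mathcal{A}\xi$ satisfies
\begin{equation}\label{eq:mom}
\E\|\Phi(n,0)\|^p\le Ce^{-cn}.
\end{equation}

Finally, the synapses must be able to sense the bursts. Let $Q$ diagonalize $L^h$, and let $\nu_k$ be the diagonal entries of $Q^{-1}\LD Q$, as in~\cite{BY}. Define
\begin{equation}\label{eq:Y}
Y_n=\int_0^n\!\!\int_0^t\operatorname{tr}\big[\mathcal{C}(t)\Phi(t,t')\mathcal{B}(t')\big]\dd t'\dd t
=\sum_{k=1}^m\nu_k\int_0^n\!\!\int_0^tu(t)\Phi_{\mu_k}(t,t')b(t')\,\dd t'\dd t .
\end{equation}
This is the trace of the integrated response of the frozen network to a constant mismatch of the weights. If $p_*<1$, then~\eqref{eq:mom} gives $\E|Y_n|^p\le Cn$ for $p<p_*$, so $Y_n$ grows at most like $n^{1/p_*+o(1)}$ in probability. The non-cancellation condition states that this growth is attained.
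\begin{itemize}
\item[(V)] For every $q>p_*$, $\ \limsup\Prob(|Y_n|\ge n^{1/q})>0$ as $n\to\infty$ through powers of two.
\end{itemize}
We write (V$'$) for the same condition with the lower limit.

\subsection{Complex adaptation parameters}

We embed~\eqref{eq:var} in two families with a complex parameter $|z|\le1$:
\begin{align*}
\text{(I)}&\qquad \dot\xi=\mathcal{A}\xi+\mathcal{B}\chi,&\dot\chi&=z(\theta\,\mathcal{C}\xi-\chi),&&\text{with $\theta\ne0$ fixed},\\
\text{(II)}&\qquad \dot\xi=(\mathcal{A}+\epsilon)\xi+\mathcal{B}\chi,&\dot\chi&=z\,\mathcal{C}\xi,&&\text{with $\epsilon\ge0$ fixed}.
\end{align*}
Family (II) arises from~\eqref{eq:var} on multiplying the solution by $e^{\epsilon t}$. In either family, let $\Gamma_1(z)$ be the largest Lyapunov exponent and $\Gamma(z)\le m\Gamma_1(z)$ the sum of the $m$ largest ones. Then
\begin{equation}\label{eq:link}
\lambda(\epsilon,\theta)=\Gamma_1(\epsilon)\ \text{ in (I)},\qquad \lambda(\epsilon,\theta)=\Gamma_1(\theta\epsilon)-\epsilon\ \text{ in (II)}.
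\end{equation}

For a radius $0<r\le1/8$, let $M_I(z)$ be the propagator over a time interval $I$, written in the coordinates $(\sqrt r\,\xi,\chi)$. Norms are Euclidean, and $\sigma_j$ denotes the $j$th largest singular value. Let $D_n(z)$ be the determinant of the $\chi\chi$ block of $M_{[0,n]}(z)$. It is holomorphic, does not depend on $r$, and satisfies $D_n(0)=1$.

Constants $C,c>0$ may depend on the network, on the chosen exponents such as $p$, and in (I) on $\theta$. They do not depend on $r$ or $n$. In (II) they are uniform for small $\epsilon$, because~\eqref{eq:mom} persists for $e^{\epsilon n}\Phi(n,0)$. We begin with upper bounds.

\begin{prop}\label{prop:upper}
Let $0<p<p_*$ and $p\le1$, and put
\[
\zeta_n=\max_{|z|\le8r}\log\max\big\{1,\ \|M_{[0,n]}(z)\|,\ 2\sigma_{m+1}(M_{[0,n]}(z))\big\}.
\]
In both families,
\[
\E\max_{|z|\le8r}\log|D_n(z)|\le Cnr^p,\qquad \E\zeta_n\le C\big(nr^p+r^{p/2}+e^{-cn}\big).
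\]
In particular, $\Gamma_1(z)\le C|z|^p$.
\end{prop}

\begin{proof}
In this proof, $\Phi$ includes the shift by $\epsilon$ in family (II). The variables
\[
S_k=\sum_{l\ge k}\|\Phi(l,k)\|,\qquad S_n'=\sum_{0\le k\le n}\|\Phi(n,k)\|
\]
have bounded $p$th moments, by~\eqref{eq:mom} and the subadditivity of $x^p$. Over a unit of time, the propagator differs from that at $z=0$ by $O(r)$. In the original coordinates we therefore have, with a constant $K\ge1$,
\begin{gather*}
\xi_{k+1}=\Phi(k+1,k)\xi_k+\varphi_k,\qquad |\varphi_k|\le K(|\chi_k|+r|\xi_k|),\\
|\chi_{k+1}|\le|\chi_k|+Kr(|\xi_k|+|\chi_k|),
\end{gather*}
where the index now denotes time. Put $V_k=|\chi_k|+Kr\sum_{l\ge k}|\Phi(l,k)\xi_k|$. Then $|\varphi_k|\le KV_k$ and
\[
V_{k+1}\le V_k+Kr|\chi_k|+KrS_{k+1}|\varphi_k|\le(1+CrS_{k+1})V_k .
\]
With $\Pi=\prod_{k=1}^n(1+CrS_k)$, it follows that
\[
|\chi_n|\le\Pi V_0,\qquad |\xi_n-\Phi(n,0)\xi_0|\le KS_n'\Pi V_0,\qquad V_0\le|\chi_0|+KrS_0|\xi_0| .
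\]
Thus the $\chi\chi$ block of $M_{[0,n]}$ has norm at most $\Pi$, and $|D_n|\le\Pi^m$. In the scaled coordinates, the rest of the matrix has norm at most $\|\Phi(n,0)\|+C(U+U^2)\Pi$, where $U=\sqrt r(S_0+S_n')$. This also bounds $\sigma_{m+1}$, since the $\chi\chi$ block has rank at most $m$. Hence
\[
e^{\zeta_n}\le\Pi\,\big(1+2\|\Phi(n,0)\|\big)(1+CU)^2 .
\]
Both estimates now follow from $\log(1+x)\le x^p/p$. Dividing the second by $n$ and letting $n\to\infty$ bounds $\Gamma_1$.
\end{proof}

\subsection{A lower bound from finite times}

Subadditivity bounds Lyapunov exponents from above by finite-time quantities. We need the opposite inequality, and we obtain it after averaging over $z$. For a function $F$ on $[1,2]$, let $F_I$ be its mean over a subinterval $I$, and let $\|F\|_*=\sup_I|I|^{-1}\int_I|F-F_I|$.

\begin{lem}\label{lem:bmo}
\textup{(i)} Let $v$ be subharmonic in $|z|<8$, with $v\le h$ and $v(0)\ge0$, where $h>0$. Its restriction to $[1,2]$ satisfies $\int|v|+\|v\|_*\le Ch$ and $|\{v<-a\}|\le Ce^{-ca/h}$ for $a>0$, with absolute constants.

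\textup{(ii)} If $B\subset[1,2]$ has measure $|B|\le1/2$, then $\int_B|F|\le12\|F\|_*|B|+2\int_{[1,2]\setminus B}|F|$.
\end{lem}

\begin{proof}
Part (i) is standard. By Jensen's formula, the Riesz mass of $v$ in $|z|<4$ is at most $Ch$. By the Riesz decomposition and Harnack's inequality, $v$ differs from the logarithmic potential of this mass by a harmonic function bounded by $Ch$ in $|z|\le3$. The functions $\log|t-z_0|$ with $|z_0|<4$ have uniformly bounded $L^1$ norm and mean oscillation on $[1,2]$. This proves the first bound. The second follows from the John--Nirenberg inequality~\cite{Gar}.

For (ii), take the maximal dyadic intervals in which $B$ has density greater than $1/2$. They cover almost all of $B$ and have total length at most $2|B|$. The maximal ones among their parents are disjoint and have total length at most $4|B|$. Each such parent $I$ satisfies $|I\setminus B|\ge|I|/2$, so that
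\[
|F_I|\le\frac2{|I|}\int_{I\setminus B}|F|+2\|F\|_* .
\]
Hence $\int_I|F|\le3\|F\|_*|I|+2\int_{I\setminus B}|F|$. Summing over $I$ proves (ii).
\end{proof}

\begin{prop}\label{prop:finite}
Let $0<p<\min(p_*,1)$ and let $r$ be sufficiently small. In both families, for every angle $\vartheta$ and every power of two $n\ge r^{-3p/4}$,
\[
\int_1^2\Gamma(rte^{\mathrm{i}\vartheta})\,\dd t\ \ge\ \frac1n\int_1^2\E\log|D_n(rte^{\mathrm{i}\vartheta})|\,\dd t-\frac{Cr^{p/4}}n-r^{1.08p}.
\]
\end{prop}

The number $1.08$ is not optimized. What matters is that the last term is smaller than $r^{p_*}$ when $p_*<1$ and $p$ is close to $p_*$.

\begin{proof}
Let $T_0$ and $T$ be the least powers of two with $T_0\ge(\log r)^2$ and $T\ge r^{-3p/4}$. Put
\[
\delta=r^{p/12},\qquad \tau=\frac1{40T_0}.
\]
Integrals are taken over $t\in[1,2]$ at $z=rte^{\mathrm{i}\vartheta}$. Sums over $n$ run through the powers of two with $n\ge T$. Define
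\[
W_I={\textstyle\bigwedge^m}M_I,\qquad X_I=\log\|W_I\|,\qquad \bar X_n=\E X_{[0,n]},\qquad j_n=2\bar X_n-\bar X_{2n}.
\]
The function $X_I$ is subharmonic in $z$ and subadditive in $I$, so $j_n\ge0$. Since $D_n$ is an entry of $W_{[0,n]}$, we have $X_{[0,n]}\ge\log|D_n|$ and $X_I(0)\ge0$. For $|I|\ge T_0$, the scaling of the coordinates costs at most a factor $r^{-1}\le e^{|I|}$. Hence $|X_I|\le C|I|$, and $X_I$ is a functional of norm at most $e^{C|I|}$. The same bounds hold for $\zeta_{T_0}$ with $|I|=T_0$.

The functions $\bar X_n/n$ decrease to $\Gamma$ along powers of two. Therefore $\Gamma$ is subharmonic, $\Gamma(0)\ge0$, and
\begin{equation}\label{eq:tele}
\frac{\bar X_n}n-\Gamma=\sum_{n'\ge n}\frac{j_{n'}}{2n'} .
\end{equation}

\emph{Step 1: rough bounds.} Proposition~\ref{prop:upper} and Lemma~\ref{lem:bmo}(i) give $\int\E|X_{[0,n]}|\le Cnr^p$ for $n\ge T$, and $\int|\Gamma|\le Cr^p$. Consequently,
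\begin{equation}\label{eq:rough}
\int\Big(\frac{\bar X_T}T-\Gamma\Big)\le Cr^p,\qquad \int j_T\le Cr^{p/4}.
\end{equation}
By the same lemma, the set $Z=\{t:\Gamma<-\tau/2\}$ has measure at most $C\exp(-c\tau r^{-p})$.

\emph{Step 2: variances.} Let $v_n=\int\Var(X_{[0,n]}/n)$. Since $|X_{[0,n]}|\le Cn$, Step 1 gives $v_n\le Cr^p$. Let $k$ be a fixed large power of two. The variable $X_{[0,kn]}/(kn)$ equals the average of $k$ translates of $X_{[0,n]}/n$, minus a remainder with values in $[0,C]$. The second moment of the remainder is at most $C$ times its mean. By~\eqref{eq:mix}, if $k$ is large enough,
\[
v_{kn}\le\frac12v_n+C\int\Big(\frac{\bar X_n}n-\frac{\bar X_{kn}}{kn}\Big)+Ce^{-n}.
\]
We iterate this inequality and sum over $n$. The integrals telescope, and~\eqref{eq:rough} yields
\begin{equation}\label{eq:v}
\sum_nv_n\le Cr^p .
\end{equation}

\emph{Step 3: regular intervals.} Divide an interval $I$ of length $n$ into blocks of length $T_0$. Call $I$ \emph{regular} if the translates of $\zeta_{T_0}$ to these blocks have sum at most $\delta n$. Proposition~\ref{prop:upper} gives $\E\zeta_{T_0}\le Cr^{p/2}$, and hence $\E\zeta_{T_0}^2\le CT_0r^{p/2}$. By~\eqref{eq:mix}, the sum has mean and variance at most $Cnr^{p/2}$. Chebyshev's inequality gives
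\begin{equation}\label{eq:irr}
\Prob(I\text{ is not regular})\le\frac{Cr^{p/2}}{\delta^2n}=\frac{Cr^{p/3}}n .
\end{equation}
On a single block and for $|z|\le8r$,
\[
\|{\textstyle\bigwedge^2}W\|=\|{\textstyle\bigwedge^{m+1}}M\|\,\|{\textstyle\bigwedge^{m-1}}M\|\le\tfrac12e^{2m\zeta_{T_0}} .
\]
For small $r$ we have $2m\delta\le\tau$, and $40\log2>27$. Thus a regular interval satisfies
\begin{equation}\label{eq:gap}
X_I\le m\delta n,\qquad \|{\textstyle\bigwedge^2}W_I\|\le e^{-26\tau n}\qquad\text{for all }|z|\le8r .
\end{equation}

\emph{Step 4: four intervals.} Label four consecutive intervals of length $n$ by $1,2,3,4$, and denote their unions by strings of labels. Put
\[
\Delta=(X_{12}+X_{34}-X_{1234})-(X_2+X_3-X_{23}).
\]
Both brackets are nonnegative, and their expectations are $j_{2n}$ and $j_n$.

Suppose that all four intervals are regular. Then $\|\Delta\|_*\le C\delta n$ by~\eqref{eq:gap} and Lemma~\ref{lem:bmo}(i). Let $B$ be the random set of $t\notin Z$ at which $X_I<-\tau|I|$ for at least one of $I=1,2,3,4,12,23,34$. The same lemma gives $|B|\le Ce^{-c\tau/\delta}\le1/2$.

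Let $t\notin B\cup Z$. By~\eqref{eq:gap}, $\sigma_2(W_i)/\sigma_1(W_i)\le e^{-24\tau n}$. Hence $W_i/\|W_i\|=e_i\tilde e_i^{\,*}+O(e^{-24\tau n})$ with unit vectors $e_i,\tilde e_i$. Multiplying these expressions, we obtain
\[
\omega_i:=\frac{\|W_{i+1}W_i\|}{\|W_{i+1}\|\|W_i\|}=|\tilde e_{i+1}^{\,*}e_i|+O(e^{-24\tau n}),\qquad
\frac{\|W_4W_3W_2W_1\|}{\prod_i\|W_i\|}=\omega_1\omega_2\omega_3+O(e^{-24\tau n}).
\]
Moreover, $\omega_i\ge e^{-2\tau n-2m\delta n}\ge e^{-3\tau n}$. The normalized norm of the fourfold product equals $e^{-\Delta}\omega_1\omega_2\omega_3$, so $|\Delta|\le Ce^{-\tau n}$. This is the avalanche principle for four factors. Lemma~\ref{lem:bmo}(ii) now gives
\[
\int|\Delta|\le C\delta n|B|+3\int_Z|\Delta|+Ce^{-\tau n}.
\]

\emph{Step 5: summation.} Outside $Z$ we have $\bar X_n/n\ge\Gamma\ge-\tau/2$. Chebyshev's inequality therefore gives $\E|B|\le C\tau^{-2}(v_n+v_{2n})$. If one of the four intervals is not regular, we use $|\Delta|\le Cn$ and~\eqref{eq:irr}. Altogether,
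\[
\frac1n\int|j_{2n}-j_n|\le\frac{C\delta}{\tau^2}(v_n+v_{2n})+\frac3n\int_Z(j_n+j_{2n})+\frac{Cr^{p/3}}n+Ce^{-\tau n}.
\]
We sum over $n$, using~\eqref{eq:v} and the pointwise bound $\sum_nj_n/n\le C$ from~\eqref{eq:tele}. Since $13/12>1.08$, for small $r$ we get
\[
\sum_n\frac1n\int|j_{2n}-j_n|\le C\tau^{-2}r^{13p/12}+C|Z|+Cr^{13p/12}+Ce^{-\tau T}\le r^{1.08p}.
\]
Finally, write each $j_{n'}$ in~\eqref{eq:tele} as $j_T$ plus a sum of differences. This gives
\[
\frac{\bar X_n}n-\Gamma\le\frac{j_T}n+\sum_{n'\ge T}\frac{|j_{2n'}-j_{n'}|}{n'} .
\]
Integrating and using~\eqref{eq:rough} and $\bar X_n\ge\E\log|D_n|$ completes the proof.
\end{proof}

\subsection{The stability threshold}

A large burst forces $D_n$ to have a zero near the origin. Jensen's formula turns this zero into growth, whatever the sign of the burst.

\begin{prop}\label{prop:order}
Suppose that $p_*<1$ and that \textup{(V)} holds, and let $q>p_*$. There is a sequence of radii $r\to0$, for each of which $\Gamma(z_0)>r^q$ at some non-real point with $|z_0|\le2r$. This holds in family \textup{(I)}, and in family \textup{(II)} for every $0\le\epsilon\le\sqrt r$. Under \textup{(V$'$)}, the sequence can be taken geometric.
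\end{prop}

\begin{proof}
Choose $0<\beta<1/20$ with $p_*/(1-\beta)<q$. Then choose $p<p_*<p'<1$ so close together that
\begin{equation}\label{eq:choice}
\frac1p-\frac1{p'}<\beta\Big(\frac1p-1\Big),\qquad \frac p{p'}>\frac35 .
\end{equation}
By (V), there is $\pi_0>0$ with $\Prob(|Y_n|\ge n^{1/p'})\ge3\pi_0$ for infinitely many powers of two $n$. Under (V$'$) this holds for all large ones. For these $n$, put $r=n^{-(1-\beta)/p}$, so that $nr^p=n^\beta$.

In family (I), variation of constants gives $D_n'(0)=\theta Y_n-mn$. In family (II), $D_n'(0)$ is given by~\eqref{eq:Y} with an extra factor $e^{\epsilon(t-t')}$. In that case~\eqref{eq:mom} gives $\E|D_n'(0)-Y_n|^p\le C\epsilon^pn$, and hence
\[
\Prob\big(|D_n'(0)-Y_n|>\tfrac12n^{1/p'}\big)\le Cn^{-(1-\beta)/2+1-p/p'}\to0 .
\]
In both families, therefore, $|D_n'(0)|\ge cn^{1/p'}$ with probability at least $2\pi_0$ for large $n$.

If $D_n$ has no zero in $|z|<r$, Carath\'eodory's inequality for $\log D_n$ gives
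\[
|D_n'(0)|\le\frac2r\max_{|z|\le r}\log|D_n(z)| .
\]
By Proposition~\ref{prop:upper}, the right side has expectation at most $Cn^\beta/r$, which is $o(n^{1/p'})$ by~\eqref{eq:choice}. By Markov's inequality, $D_n$ has a zero in $|z|<r$ with probability at least $\pi_0$.

By Jensen's formula, the mean of $\log|D_n|$ over $|z|=rt$ is always nonnegative. It is at least $\log t$ if there is such a zero. We average Proposition~\ref{prop:finite} over $\vartheta$ and use $\int_1^2\log t\,\dd t>1/3$. The average of $\Gamma(rte^{\mathrm{i}\vartheta})$ over $t$ and $\vartheta$ is then at least
\[
\frac1n\Big(\frac{\pi_0}3-Cr^{p/4}-n^{1-1.08(1-\beta)}\Big)\ge\frac{\pi_0}{4n}=\frac{\pi_0}4\,r^{p/(1-\beta)}>r^q
\]
for large $n$. The real axis does not contribute to this average, so the claim follows.
\end{proof}

It remains to return to real parameters. We use Beurling's estimate~\cite{Beu} in the following form; see also~\cite[Ch.~III]{Tsu}. Let $v$ be subharmonic near $|z|\le R$, with $v\le h$ on this disc and $h>0$. If $v\le0$ on a Borel set $E\subset[\rho,R]$, then
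\begin{equation}\label{eq:beu}
\max_{|z|\le\rho}v\le Ch\exp\Big(-\frac12\int_E\frac{\dd t}t\Big)
\end{equation}
with an absolute constant $C$.

\begin{thm}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}.

\textup{(a)} Let $0<p<p_*$ and $p\le1$. For small $\epsilon$ and $|\theta|\epsilon\le1$,
\[
\lambda(\epsilon,\theta)\le-\epsilon+C(|\theta|\epsilon)^p .
\]
In particular, if $\Lambda_1<0$, then $\lambda\le-\epsilon/2$ for all sufficiently small $\epsilon$ and $|\theta|$.

\textup{(b)} Suppose that $\Lambda_1>0$ and that \textup{(V)} holds. For any $\theta_0,\eta>0$, there are arbitrarily small $\epsilon>0$ such that
\begin{equation}\label{eq:rate}
\lambda(\epsilon,\theta)\ge\epsilon^{p_*+\eta}
\end{equation}
for a set of strengths $\theta\in[-\theta_0,\theta_0]$ of positive measure.

\textup{(c)} Suppose that $\Lambda_{1/2}>0$ and that \textup{(V)} holds. Then, for every $\theta\ne0$,
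\begin{equation}\label{eq:dens}
\limsup_{r\to0}\frac1{\log(1/r)}\int_r^1\mathbf{1}_{\{\lambda(\epsilon,\theta)>0\}}\frac{\dd\epsilon}\epsilon\ \ge\ 1-2p_*>0 .
\end{equation}
Moreover, for every $\eta>0$, inequality~\eqref{eq:rate} holds on a set of positive measure in every interval $0<\epsilon<\epsilon_0$.

Under \textup{(V$'$)}, statement \textup{(b)} holds for all sufficiently small $\epsilon$, and~\eqref{eq:dens} holds with the lower limit.
\end{thm}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:upper} for family (II) and~\eqref{eq:link}. If $\Lambda_1<0$, then $p_*>1$ and we take $p=1$.

In (b) and (c) we have $p_*<\varsigma$, where $\varsigma=1$ in (b) and $\varsigma=1/2$ in (c). Choose $0<\gamma<1/2$ with $p_*/(1-\gamma)<\min(1,p_*+\eta)$. Then choose $p<p_*<q$ so close together that
\begin{equation}\label{eq:pq}
\frac q{1-\gamma}<\min(1,p_*+\eta),\qquad q<p+\gamma(\varsigma-p).
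\end{equation}
Let $r$ be a small radius from Proposition~\ref{prop:order}, and put $R=r^{1-\gamma}$. By~\eqref{eq:pq},
\begin{equation}\label{eq:small}
(r/R)^\varsigma R^p=o(r^q).
\end{equation}

For (b), use family (II) with any $\epsilon$ such that $R/\theta_0\le\epsilon\le CR$. Then $\epsilon\le\sqrt r$, so Proposition~\ref{prop:order} provides a point $z_0$. It lies in the upper or lower half of the disc $|z|<R$. Seen from $z_0$, the semicircle has harmonic measure at most $Cr/R$, and harmonic measure is absolutely continuous on the diameter. If $\Gamma\le r^q/2$ almost everywhere on $[-R,R]$, subharmonicity and Proposition~\ref{prop:upper} would give
\[
r^q<\Gamma(z_0)\le\tfrac12r^q+C(r/R)R^p,
\]
contrary to~\eqref{eq:small}. Thus $\lambda\ge r^q/(2m)-\epsilon$ for a set of $\theta=z/\epsilon\in[-\theta_0,\theta_0]$ of positive measure. Since $r^q\ge c\epsilon^{q/(1-\gamma)}$, inequality~\eqref{eq:rate} follows from~\eqref{eq:pq}. If the radii are geometric, the admissible ranges cover all small $\epsilon$.

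For (c), use family (I). Apply~\eqref{eq:beu} to $\Gamma$ with the radii $2r$ and $1/2$ and the set $E=\{\epsilon\in[2r,1/2]:\Gamma(\epsilon)\le0\}$. This gives
\[
\int_E\frac{\dd\epsilon}\epsilon\le2q\log\frac1r+C .
\]
On the rest of $[2r,1/2]$ we have $\lambda\ge\Gamma/m>0$. As $q$ can be arbitrarily close to $p_*$, this proves~\eqref{eq:dens}, with the lower limit if the radii are geometric.

Finally, suppose that $\Gamma\le r^q/2$ almost everywhere on $[2r,R]$. Applying~\eqref{eq:beu} to $\Gamma-r^q/2$ gives $r^q/2\le C(r/R)^{1/2}R^p$, again contrary to~\eqref{eq:small}. Hence $\lambda\ge r^q/(2m)\ge\epsilon^{p_*+\eta}$ for a set of $\epsilon\in[2r,R]$ of positive measure.
\end{proof}

By (a), the exponent $p_*$ in~\eqref{eq:rate} cannot be lowered. The theorem also keeps the separation that makes the master stability approach useful. The function $\Lambda_1(\mu)$ is computed once from the nodes, the coupling function and the row sum $w$, and is then evaluated at the eigenvalues of $L^h$. The slopes of the individual rules affect the threshold only through (V).

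\section{Synchronization on driven and chaotic networks}

We first give sufficient conditions for (V). We then study two classes of networks for which the hypotheses reduce to explicit conditions.

\subsection{Verification of the non-cancellation condition}\label{sec:V}

Let $p_*<1$. We call an eigenvalue $\mu_*$ of $L^h$ \emph{critical} if $\Lambda_{p_*}(\mu_*)=0$. We say that the rule \emph{acts on} $\mu_*$ if
\[
\nu_*=\sum_{k:\,\mu_k=\mu_*}\nu_k\ne0 .
\]
This excludes only one linear relation among the slopes $h'_{ij}(0)$.

For nodes of arbitrary dimension we consider weakly fluctuating synapses. Fix an integer $k_0$ so large that $\|\Phi_{\mu_*}(t,t')-\mathbb{I}\|\le1/2$ for $|t-t'|\le1/k_0$. A \emph{random modulation} of amplitude $\delta_0>0$ replaces $b$ and $u$ by $b+\delta_0\tilde b$ and $u+\delta_0\tilde u$. The entries of $\tilde b(t)$ and $\tilde u(t)$ are independent fair signs, redrawn at the multiples of $1/k_0$ and independent of the synchronous motion. In~\eqref{eq:x}, this amounts to adding $\delta_0\tilde b$ to $g$ and $w\delta_0\tilde b$ to $f$. The frozen network, and hence $\Lambda_p$, is unchanged. Assumption (A1) persists, as one sees by integrating out the signs.

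\begin{prop}\label{prop:V}
Assume \textup{(A1)}, \textup{(A2)} and $p_*<1$. Suppose that there is only one critical eigenvalue $\mu_*$, of any multiplicity, and that the rule acts on it. Then \textup{(V)} holds in each of the following cases:
\begin{itemize}
\item[\textup{(i)}] $d=1$, and each of $b$ and $u$ has a fixed sign and is bounded away from zero;
\item[\textup{(ii)}] $d$ is arbitrary, and a random modulation of any amplitude $\delta_0>0$ is present.
\end{itemize}
If, in addition, the upper limit in~\eqref{eq:Lp} for $\mu_*$ is a limit and is differentiable in $p>0$, then \textup{(V$'$)} holds.
\end{prop}

\begin{proof}
Conjugate eigenvalues have the same moment exponents, so $\mu_*$ is real. Write $\Phi_*=\Phi_{\mu_*}$, and let $Y_n^*$ be the corresponding double integral in~\eqref{eq:Y}. By continuity, there is $p'\in(p_*,1)$ with $\Lambda_{p'}(\mu_k)<0$ for all other eigenvalues. Hence $\E|Y_n-\nu_*Y_n^*|^{p'}\le Cn$. It therefore suffices to show, for each $q\in(p_*,p')$, that $|Y_n^*|\ge cn^{1/q}$ with probability bounded away from zero along a sequence of powers of two.

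Fix $q_1\in(p_*,q)$. For infinitely many $l$ we have $\E\|\Phi_*(l,0)\|^{q_1}\ge e^{cl}$, while $\|\Phi_*(l,0)\|\le e^{Cl}$. Splitting the expectation into $O(l)$ dyadic ranges shows that, for such large $l$, there is a level $\varrho$ with
\begin{equation}\label{eq:burst}
c'l\le\log\varrho\le Cl,\qquad \Prob\big(\|\Phi_*(l,0)\|\ge\varrho\big)\ge\varrho^{-q_1}.
\end{equation}
Take a power of two $n$ comparable to $\varrho^q$. Sum the translates of
\[
\psi=\min\big\{1,\ (2\|\Phi_*(l,0)\|/\varrho-1)_+\big\}
\]
over $\lfloor n/l\rfloor$ consecutive blocks. The mean of the sum tends to infinity. By~\eqref{eq:mix}, with $K$ so large that $e^{-Kl}\le\varrho^{-q_1}$, its variance is at most a constant times its mean. With probability tending to one, some block $[k,k+l]\subset[0,n]$ therefore has $\|\Phi_*(k+l,k)\|\ge\varrho/2$.

In case (i), the integrand of $Y_n^*$ has a fixed sign. Integrating over $t'\in[k,k+1]$ and $t\in[k+l-1,k+l]$ gives $|Y_n^*|\ge c\varrho$.

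In case (ii), condition on the synchronous motion. Then $Y_n^*$ is a polynomial of degree two in independent signs. Let $I'$ and $I$ be the first and last intervals of length $1/k_0$ in the block. The coefficients that pair the signs of $\tilde u$ on $I$ with those of $\tilde b$ on $I'$ form the matrix
\[
\delta_0^2\Big(\int_I\Phi_*(t,k+l)\,\dd t\Big)\Phi_*(k+l,k)\Big(\int_{I'}\Phi_*(k,t')\,\dd t'\Big).
\]
By the choice of $k_0$, its norm is at least $c\varrho$. Hence the conditional second moment of $Y_n^*$ is at least $c\varrho^2$. Bonami's inequality states that $\E Y^4\le81(\E Y^2)^2$ for polynomials of degree two in independent signs~\cite{OD}. By the Paley--Zygmund inequality, $|Y_n^*|\ge c\varrho$ with conditional probability at least $1/324$. This proves (V) in both cases.

Under the additional hypothesis, let $a_0>0$ be the derivative of $p\Lambda_p(\mu_*)$ at $q_1$. The exponential tilting argument of the G\"artner--Ellis theorem~\cite{DZ} gives, for $a<a_0$,
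\[
\Prob\big(\|\Phi_*(l,0)\|\ge e^{al}\big)\ge\exp\big(l\,[\,q_1\Lambda_{q_1}(\mu_*)-q_1a_0-o(1)]\big).
\]
Since $\Lambda_{q_1}(\mu_*)>0$, we obtain~\eqref{eq:burst} for all large $l$ with $\varrho=e^{al}$, if $a$ is close to $a_0$. Every large $n$ is comparable to one of these $\varrho^q$, which proves (V$'$).
\end{proof}

\subsection{Rings with distance-dependent plasticity and a common input}\label{sec:ring}

A common random input can synchronize phase oscillators~\cite{TT}, even against a weak repulsive coupling~\cite{Pim}. We add such an input to the model of~\cite{BY}:
\[
\dot\phi_i=\omega+f_0(\phi_i-y_{\lfloor t\rfloor})+\sum_ja_{ij}\kappa_{ij}g(\phi_i-\phi_j),\qquad
\dot\kappa_{ij}=-\epsilon\big(\kappa_{ij}+h^\theta_{ij}(\phi_i-\phi_j)\big).
\]
Here $f_0$ is smooth and periodic, and the phases $y_0,y_1,\dots$ are independent and uniform. Let $\Psi$ be the time-one map of $\dot\psi=\omega-wg(0)+f_0(\psi)$, and put
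\[
\ell_p=\frac1p\log\int_0^{2\pi}\Psi'(\psi)^p\,\frac{\dd\psi}{2\pi},\qquad \ell_0=\int_0^{2\pi}\log\Psi'(\psi)\,\frac{\dd\psi}{2\pi}.
\]
If $\Psi$ is not a rotation, Jensen's inequality gives $\ell_0<\ell_{1/2}<\ell_1=0$.

\begin{cor}\label{cor:ring}
Suppose that $\Psi$ is not a rotation, $g(0)g'(0)\ne0$, and $L^h$ is symmetric. Let $a_*=\max_kg'(0)\mu_k=g'(0)\mu_*$, and suppose that $\nu_*\ne0$. The frozen network is linearly stable for $a_*<-\ell_0$. For the adaptive network:
\begin{itemize}
\item if $a_*<0$, synchrony is linearly stable for all small $\epsilon>0$ and $|\theta|$;
\item if $0<a_*<-\ell_0$, Theorem~\ref{thm:main}\textup{(b)} holds for all small $\epsilon$;
\item if $-\ell_{1/2}<a_*<-\ell_0$, Theorem~\ref{thm:main}\textup{(c)} holds with the lower limit.
\end{itemize}
\end{cor}

\begin{proof}
The variables $s(k)-y_k$ are independent and uniform, so (A1) holds. We have $J=f_0'(s-y)$, $H=g'(0)$, $b=g(0)$ and $u=1$. Hence $\Lambda_p(\mu_k)=g'(0)\mu_k+\ell_p$, and the frozen exponent is $a_*+\ell_0$. Now apply Proposition~\ref{prop:V}(i) and Theorem~\ref{thm:main}.
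\end{proof}

The condition $a_*<0$ is the stability condition of the frozen network without input. So, within this class, none of the range $0<a_*<-\ell_0$ gained through the input is robust against weak and slow plasticity.

For example, take the nonlocal ring of~\cite{BY} with even $N$ and coupling range $P$. It has $g(\phi)=-\sin(\phi+\alpha)/N$ and $h_{ij}(\phi)=-\sin(\phi+2\pi d_{ij}/N)$, where $d_{ij}$ is the distance along the ring. For $1\le P<N/4$, both $L^h$ and $\LD$ are Laplacians of a connected graph with positive weights. All $\mu_k$ and $\nu_k$ are therefore positive, and $\nu_*\ne0$ is automatic. For $\pi/2<|\alpha|<\pi$, the corollary applies with $a_*=|\cos\alpha|\max_k\mu_k/N$. For longer ranges, where anti-Hebbian links appear, $\nu_*$ is given by the Fourier sums in~\cite{BY}.

\subsection{Networks of chaotic circle maps}\label{sec:maps}

The instability does not require randomness. Let $f$ be a smooth circle map with $f'>1$, and consider
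\begin{align*}
\phi_i(k+1)&=f\Big(\phi_i+\sum_ja_{ij}\kappa_{ij}g(\phi_i-\phi_j)\Big),\\
\kappa_{ij}(k+1)&=\kappa_{ij}-\epsilon\big(\kappa_{ij}+h^\theta_{ij}(\phi_i-\phi_j)\big),
\end{align*}
with the right sides evaluated at time $k$. The synchronous motion follows the expanding map $F(s)=f(s-wg(0))$, which we equip with its absolutely continuous invariant measure. Let $\ell_0$ be its Lyapunov exponent, and put
\[
\ell_p=\lim_{n\to\infty}\frac1{pn}\log\int\big((F^n)'\big)^p\,\dd s .
\]
We use the following standard facts~\cite{PP}. The invariant density is continuous and positive, and correlations decay exponentially. The limit exists, and $p\ell_p$ is analytic with slope $\ell_0$ at $p=0$. It is strictly convex if two periodic orbits of $F$ have different Lyapunov exponents. Since $\int(F^n)'\,\dd s=2\pi(\deg f)^n$, we then have
\[
\ell_0<\ell_{1/2}<\ell_1=\log\deg f=h_{\mathrm{top}},
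\]
where $h_{\mathrm{top}}$ is the topological entropy of $F$.

\begin{cor}\label{cor:maps}
Suppose that two periodic orbits of $F$ have different Lyapunov exponents, that $g(0)\ne0$, and that $\mathbb{I}+g'(0)L^h$ is diagonalizable and invertible. Suppose that $\max_k|1+g'(0)\mu_k|=e^{-\sigma}$ is attained at only one eigenvalue $\mu_*$, with $1+g'(0)\mu_*>0$ and $\nu_*\ne0$. The frozen network is linearly stable for $\sigma>\ell_0$. For the adaptive network:
\begin{itemize}
\item if $\sigma>h_{\mathrm{top}}$, synchrony is linearly stable for all small $\epsilon>0$ and $|\theta|$;
\item if $\ell_0<\sigma<h_{\mathrm{top}}$, Theorem~\ref{thm:main}\textup{(b)} holds for all small $\epsilon$;
\item if $\ell_0<\sigma<\ell_{1/2}$, Theorem~\ref{thm:main}\textup{(c)} holds with the lower limit.
\end{itemize}
\end{cor}

\begin{proof}
The variational equation is
\[
\xi_{k+1}=F'(s_k)\big[(\mathbb{I}+g'(0)L^h)\xi_k+g(0)\chi_k\big],\qquad
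\chi_{k+1}=(1-\epsilon)\chi_k+\epsilon\theta\LD\xi_k .
\]
Family (I) is obtained by replacing $\epsilon$ with $z$. Family (II) is obtained by dividing by $1-\epsilon$ and putting $z=\epsilon\theta/(1-\epsilon)$, so that $-\epsilon$ in~\eqref{eq:link} becomes $\log(1-\epsilon)$.

On a fixed small disc, the one-step matrices are holomorphic in $z$, Lipschitz in the coefficients, and bounded together with their inverses. At $z=0$ they leave $\chi$ unchanged. Apart from the formula for $D_n'(0)$, these are the only properties of the time-one propagators used in Section~\ref{sec:msf}. That formula now holds with
\[
Y_n=g(0)\sum_{0\le k<l<n}F'(s_k)\operatorname{tr}\big[\LD\Phi(l,k+1)\big],
\]
and with the extra factor $(1-\epsilon)^{k-l}$ in family (II). The terms belonging to $\mu_*$ have a fixed sign, so the proof of Proposition~\ref{prop:V}(i) applies as well. Since $\Lambda_p=\ell_p-\sigma$, the three claims follow.
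\end{proof}

\section{Conclusions}\label{sec:concl}

We have studied whether synchrony in a frozen network survives slow, link-dependent plasticity. Under (A1), (A2) and (V), the answer is decided by the sign of the first-moment exponent $\Lambda_1$, apart from the boundary case $\Lambda_1=0$. Between the Pecora--Carroll threshold and this one, bursts are harmless to the linear stability of the frozen network. Plastic weights retain their effect and can turn it into almost sure exponential growth. For $\Lambda_{1/2}>0$, neither the sign nor the weakness of the rule prevents this at all small rates.

Several questions remain open. Our results concern linear stability and do not describe the state that follows desynchronization. They give sets of unstable parameters, and we do not claim that a fixed rule is unstable at every small rate. For $d\ge2$, we have verified (V) only in the presence of a random modulation. Finally, the solvable scalar white-noise model~\cite{BCGL} has an exponent proportional to $\operatorname{Re}z^{p_*}$ at leading order, which has the sign of $\cos\pi p_*$ for $z<0$. This suggests that the order $1/2$ in Theorem~\ref{thm:main}(c) cannot be raised, but white noise lies outside our assumptions and we have not proved this.

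\end{document}
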